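\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CG}{\mathcal{C}_{G}}
\newcommand{\CS}{\mathcal{C}_{S}}
\newcommand{\CW}{\mathcal{C}_{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convD}{\rightsquigarrow}
\allowdisplaybreaks

\begin{document}

\title{One Cluster Can Be Enough: Root-$n$ Tests for Instrumental Variable Regressions with Non-Normal Errors and an Unknown Gaussian Copula}
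\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tests for the slope in an instrumental variable regression when the sample is a single cluster, so that no partition, ordering, distance, or network describes its dependence. The slopes are constant across quantiles, and the errors share an unknown Lipschitz density with finite variance and Fisher information. Suppose their copula is Gaussian, with an unknown correlation matrix whose eigenvalues are bounded away from zero and are $O(n^{\kappa})$ for some $\kappa<1/3$. We show that the Hermite components of the quantile score process then behave like the scores of independent clusters. Changing their signs gives a test that is asymptotically valid at any instrument strength. With a strong additive first stage and root-$n$ scores, a valid test that is consistent at the root-$n$ rate exists if and only if the errors are not normal. If the copula is only known to be radially symmetric and weakly dependent, such a test exists if and only if the errors are not symmetric. Under weak dependence alone, it never exists. Finally, for non-normal errors with unbounded support, the sign-change test approaches the power envelope of all asymptotically similar rank tests in a benchmark with independent errors.
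\end{abstract}

\section{Introduction}

Instrumental variable (IV) regressions are often run on dependent data, and the usual response is to divide the sample into independent clusters. \citet[hereafter WZ]{WZ24} show how little is needed for this approach in the IV quantile regression (IVQR) of \citet{CH06,CH08}. Their gradient wild bootstrap changes the signs of a fixed number of cluster-level scores and leaves the dependence within clusters unspecified. One cluster with a strong instrument suffices for their Wald tests to control size. Their power results, however, need five such clusters at the 10\% level and six at the 5\% level.

This leaves three problems. First, the instrument may be strong in only one cluster. Second, there may be no credible partition at all. If units are linked through an unobserved network, the whole sample is one cluster and there are no signs to change. Third, the known theory for this case is negative. \citet{KS23} prove that with one cluster no valid test for a mean is consistent at the root-$n$ rate, in any model that contains normal data with a small common shock. The procedures of \citet{Song16} and \citet{Leung22} need no information on the dependence structure, but they give up the root-$n$ rate.

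This paper shows that independent scores can be found across quantiles when they cannot be found across observations. We integrate the IVQR score process against Hermite polynomials of the normal quantile. If the errors have a Gaussian copula, then the components of different orders are asymptotically independent, whatever the pattern of weak correlation. Their variances are unknown and unequal. This is the limit structure for which few-cluster methods were designed, with Hermite orders in the place of clusters. An order is ``strong'' when the location score of the error density has a nonzero coefficient on it. A normal density has one strong order. Every other density in our class has at least two, and it has infinitely many if its support is unbounded.

We work in the IVQR model whose slopes do not vary with the quantile index. The instrument and controls are bounded and strictly exogenous, and the errors have a common regular density. Power is studied for an additive first stage, which may be heterogeneous. We obtain three results.

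The first is a sign-change test across Hermite orders (Theorems \ref{thm:expansion} and \ref{thm:test}). It controls asymptotic size at any instrument strength under every Gaussian copula whose eigenvalues are bounded away from zero and are $O(n^\kappa)$ with $\kappa<1/3$. For non-normal errors with unbounded support, bounded eigenvalues, and a strong instrument, it is consistent at the root-$n$ rate. With several independent clusters, one strong cluster of this kind is enough for power (Corollary \ref{cor:clusters}).

The second is our main result, a characterization of when root-$n$ inference from one cluster is possible (Theorem \ref{thm:main}). Under Gaussian copulas, it is possible exactly when the errors are not normal. Under the larger, nonparametric class of weakly dependent radially symmetric copulas, it is possible exactly when the errors are not symmetric. Under weak dependence alone, it is impossible for every error density. Thus some restriction on the copula cannot be avoided. Neither of our restrictions says which observations are related.

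The third is a converse to the construction (Theorem \ref{thm:optimal}). Mixtures of Gaussian copulas can inflate the variance of each Hermite order separately, and the ranks reveal nothing else about them. As a consequence, when there are infinitely many strong orders, our test approaches the power envelope of all asymptotically similar rank tests in a benchmark with independent errors.

These results connect to several strands of literature. The first concerns inference with a few large clusters: see \citet{IM10}, \citet{BCH11}, \citet{CRS17}, \citet{CSS21}, and, for quantile models, \citet{Hagemann24} and WZ. \citet{CHKV21} and \citet{Leung23} construct the clusters from observed distances or an observed network. We borrow the sign-change test and the two-group $t$-test from this literature. Our contribution is a new source of independent groups. Relative to WZ, we drop the need for several clusters, at the cost of constant slopes and a restriction on the copula.

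Second, our negative results build on the local common shock of \citet{KS23}. Their construction gives the normal case of Theorem \ref{thm:main}. There is no conflict with their theorem, because our tests remain valid at normal errors but have no power there. The role of non-normality is reminiscent of \citet{Reiersol50}. In that paper it identifies a slope, whereas here it separates a local change in the slope from dependence.

Third, Hermite expansions for functions of dependent Gaussian variables are classical \citep{BM83,DT89}. \citet{Efron10} and \citet{DR16} use them for the empirical distribution of unordered correlated normal variables. The asymptotic independence of different orders follows from \citet{NP05} and \citet{PT05}. Series methods such as \citet{Muller07} obtain degrees of freedom from orthogonal functions of time, which requires an ordering. We are not aware of earlier work that uses Hermite orders as clusters.

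Fourth, our statistics are linear rank statistics \citep{HS67}. The first-order one is the normal-scores Anderson--Rubin statistic that \citet{AM08} study for independent errors. Lemma \ref{lem:linear} is a version of the asymptotic linearity theorem of \citet{Jureckova69} for unordered dependent data.

Section \ref{sec:setup} describes the model and the tests. Section \ref{sec:main} contains the assumptions, examples, and theorems. The proofs are in the Appendix, followed by the technical lemmas.

\textbf{Notation.} We write $F_N$ and $f_N$ for the standard normal distribution and density functions, $[m]=\{1,\dots,m\}$, and $\iota$ for a vector of ones. The Hermite polynomials $h_0=1$, $h_1(t)=t$, $h_2(t)=(t^2-1)/\sqrt2,\dots$ are orthonormal under $f_N$. They satisfy $h_k'=\sqrt k\,h_{k-1}$ and $(h_{k-1}f_N)'=-\sqrt k\,h_kf_N$. We identify a mean-zero function in $L^2(f_N)$ with its sequence of Hermite coefficients in $\ell^2$. The sequence $\Z=(\Z_1,\Z_2,\dots)$ is i.i.d.\ standard normal. The constant $C$ does not depend on $n$ and may change from line to line.

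\section{Setup, Estimation, and Inference Procedure}\label{sec:setup}

\subsection{Setup}
For $i\in[n]$ we observe an outcome $y_i$, a scalar endogenous regressor $X_i$, a scalar instrument $Z_i$, and controls $W_i\in\R^{d_w}$ that include a constant. We condition on all the $(Z_i,W_i)$ and treat them as nonrandom. The model is
\begin{equation}\label{eq:model}
y_i=X_i\beta_n+W_i^\top\gamma+\eps_i ,
\end{equation}
where every $\eps_i$ has the same unknown distribution function $F$, density $f$, and quantile function $Q$. Hence $\P(y_i\le X_i\beta_n+W_i^\top\gamma+Q(\tau))=\tau$ for all $\tau\in(0,1)$. This is the IVQR model in which only the intercept depends on $\tau$. We test
\[
\mathcal H_0:\beta_n=\beta_0\qquad\text{against}\qquad\mathcal H_{1,n}:\beta_n\ne\beta_0
\]
at a level $\alpha\in(0,1/2)$.

Let $U_i=F(\eps_i)$ and $N_i=F_N^{-1}(U_i)$. Each $N_i$ is standard normal, and we call the joint law of $N=(N_1,\dots,N_n)^\top$ the copula. Let $a\in\R^n$ be the vector of residuals from the least squares regression of $Z_i$ on $W_i$, scaled to unit length. Then
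\[
\sum_ia_i=0,\qquad\sum_ia_iW_i=0,\qquad\sum_ia_i^2=1 .
\]
The infeasible score of order $k\geq1$ is
\[
Y_{n,k}=\sum_{i}a_ih_k(N_i).
\]
If $N\sim\N(0,\Omega_n)$, then $\E h_k(N_i)h_l(N_{i'})=1\{k=l\}\Omega_{n,ii'}^k$. Scores of different orders are therefore uncorrelated for every $\Omega_n$.

\subsection{Estimation}
For $e\in\R^n$, let $R_i(e)$ be the rank of $e_i$, with ties broken in any way. Let $\varphi_k=h_k\circ F_N^{-1}$ and
\begin{equation}\label{eq:Sk}
S_k(e)=\sum_ia_i\varphi_k\Big(\frac{R_i(e)}{n+1}\Big)
=\int_0^1\sum_ia_i\Big(\tau-1\Big\{\frac{R_i(e)}{n+1}\le\tau\Big\}\Big)\,d\varphi_k(\tau).
\end{equation}
The integrand is the quantile score process of the instrument. Let $\hat e$ be the vector of residuals from the least squares regression of $y_i-X_i\beta_0$ on $W_i$, and define
\[
\hat S_k=S_k(\hat e),\qquad\hat c_k=S_k(\hat e+a)-S_k(\hat e).
\]
The difference $\hat c_k$ estimates the strength of order $k$, which is
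\begin{equation}\label{eq:ck}
c_k=\int s(t)h_k(t)f_N(t)\,dt,\qquad s=-\frac{f'}{f}\circ Q\circ F_N .
\end{equation}
We call order $k$ \emph{strong} if $c_k\neq0$.

\subsection{Inference Procedure}
Choose an integer $m\ge1+\log_2(1/\alpha)$ and integers $k_n\to\infty$ with $k_n=o(\log n)$.

\begin{enumerate}[leftmargin=5em]
\item[\textbf{Step 1}:] Compute $\hat\K=\{k\le k_n:|\hat c_k|>1/\log n\}$. Let $\hat\K_m$ consist of its $m$ smallest elements, or of all its elements if there are fewer. If $\hat\K$ is empty, do not reject.
\item[\textbf{Step 2}:] For $g\in\mathbf G=\{-1,1\}^{\hat\K_m}$, compute $T_n(g)=\big|\sum_{k\in\hat\K_m}g_k\hat c_k\hat S_k\big|$.
\item[\textbf{Step 3}:] Reject if $|\mathbf G|^{-1}\sum_{g\in\mathbf G}1\{T_n(g)\ge T_n(\iota)\}\le\alpha$.
\end{enumerate}

We denote this sign-change test by $\phi_{n,m}$. It requires least squares residuals and two sorts, and it involves no kernel or variance estimate.

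We also use two tests that need only two strong orders. Given an order $\hat k$, reject if
\begin{equation}\label{eq:two}
\frac1{r_\alpha}<\frac{\hat S_{\hat k}/\hat c_{\hat k}}{\hat S_1/\hat c_1}<r_\alpha,\qquad r_\alpha=\tan\Big(\frac\pi4+\frac{\pi\alpha}2\Big).
\end{equation}
This is the $t$-test of \citet{IM10} with two groups. The test $\phi_n^G$ takes $\hat k$ to be the smallest element of $\hat\K$ above one. The test $\phi_n^S$ takes $\hat k$ to be the smallest even element of $\hat\K$. Each test accepts if there is no such element.

\section{Assumptions and Asymptotic Results}\label{sec:main}

\subsection{Main Assumptions}

\begin{assumption}\label{ass:design}
\begin{enumerate}[label=(\roman*)]
\item The dimension $d_w$ is fixed, $\max_i\|W_i\|\le C$, $\lambda_{\min}(n^{-1}\sum_iW_iW_i^\top)\ge1/C$, and $\max_i|a_i|\le Cn^{-1/2}$.
\item The density $f$ does not depend on $n$. It is Lipschitz on $\R$, the set $\{f>0\}$ is an interval, and it has mean zero, finite variance, and finite Fisher information $I=\int_{f>0}f'^2/f$.
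\end{enumerate}
\end{assumption}

We need a notion of weak dependence that does not refer to an ordering. We call an array $(D_i)_{i\in[n]}$ \emph{weakly dependent} if, for some $C\geq1$ and $\kappa\in(0,1/3)$ and for all measurable $\psi_i\ge0$,
\begin{equation}\label{eq:WD}
\E\prod_i\psi_i(D_i)\le2\prod_i\big(\E\psi_i(D_i)^{K}\big)^{1/K},\qquad K=Cn^\kappa .
\end{equation}
Every condition below that involves $\kappa$ becomes weaker as $\kappa$ increases. We may therefore use one value of $\kappa$ in all of them. The tests do not use this value.

\begin{assumption}\label{ass:copula}
The sequence of copulas belongs to one of the following classes.
\begin{enumerate}[label=(\roman*)]
\item $\CG$ (Gaussian): $N\sim\N(0,\Omega_n)$, where $\lambda_{\min}(\Omega_n)\ge1/C$ and $\lambda_{\max}(\Omega_n)\le Cn^\kappa$ for some $C$ and some $\kappa<1/3$.
\item $\CW$ (weakly dependent): $(N_i)$ is weakly dependent. In addition, there are constants $\sigma_{n,k}$ with $\liminf_n\sigma_{n,k}>0$ such that, for every $M$, $(Y_{n,k}/\sigma_{n,k})_{k\le M}$ converges in distribution to a centered nondegenerate normal vector.
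\item $\CS$ (radially symmetric): the sequence belongs to $\CW$, and $N$ has the same law as $-N$.
\end{enumerate}
\end{assumption}

The next assumption is used only for power.

\begin{assumption}\label{ass:first}
\begin{enumerate}[label=(\roman*)]
\item $X_i=\Pi_i+V_i$, where $\Pi_i$ is nonrandom, $\max_i|\Pi_i|\le C$, and $\E V_i^2\le C$.
\item The pairs $(\eps_i,V_i)$ are weakly dependent and identically distributed across $i$. The conditional density of $\eps_i$ given $V_i$ is Lipschitz with constant $C$.
\item $\beta_n-\beta_0=O(n^{(\kappa-1)/2})$ for some $\kappa<1/3$.
\end{enumerate}
\end{assumption}

Under Assumption \ref{ass:first}, we define the instrument strength and the signal by
\[
\pi_n=n^{-1/2}\sum_ia_i\Pi_i,\qquad\mu_n=\sqrt n\,(\beta_n-\beta_0)\,\pi_n .
\]
Under $\mathcal H_0$ we set $\mu_n=0$ and assume nothing about $X_i$.

\begin{remark}
The class $\CW$ is the one-cluster counterpart of the framework of WZ, in which the scores are asymptotically normal with an unrestricted covariance. Condition \eqref{eq:WD} holds for Gaussian copulas with $\lambda_{\max}(\Omega_n)\le K$, as shown in Appendix \ref{app:expansion}. It also holds if the observations can be divided into at most $K$ sets, each consisting of independent variables. This follows from H\"older's inequality, as in \citet{Janson04}.
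\end{remark}

\begin{remark}
Assumption \ref{ass:first} permits $\Pi_i=Z_i\Pi_{z,i}+W_i^\top\Pi_{w,i}$ with bounded unit-specific coefficients. Some $\Pi_{z,i}$ may be zero or have opposite signs. Only the aggregate $\pi_n$ matters.
\end{remark}

The following proposition counts the strong orders.

\begin{proposition}\label{prop:orders}
Under Assumption \ref{ass:design}(ii), $\sum_kc_k^2=I$ and $c_1>0$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item some order $k\ge2$ is strong if and only if $f$ is not normal;
\item some even order is strong if and only if $f$ is not symmetric;
\item infinitely many orders are strong if $f$ is not normal and its support is unbounded.
\end{enumerate}
\end{proposition}

\subsection{Examples}

\begin{example}[Serial Dependence]
Let $(N_i)$ be a stationary Gaussian series, observed in an unknown order. Suppose its spectral density is bounded away from zero and is at most $C|\omega|^{-2d}$ at frequency $\omega$. Then $\lambda_{\max}(\Omega_n)=O(n^{2d})$. The class $\CG$ therefore covers short memory and long memory with $d<1/6$.
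\end{example}

\begin{example}[Spatial and Network Dependence]
Let $N$ be $(\mathbb I_n-A_n)^{-1}\eta$ with each coordinate scaled to unit variance, where $\eta\sim\N(0,\mathbb I_n)$ and $\sup_n\|A_n\|_{op}<1$. The eigenvalues of $\Omega_n$ are bounded and bounded away from zero. The interaction matrix $A_n$ need not be observed.
\end{example}

\begin{example}[Hidden Groups and Factors]
Let $N=\Lambda_n\xi+\eta$, where $\xi$ is a standard normal vector of any dimension. The $\eta_i$ are normal, independent of each other and of $\xi$, and have variances bounded away from zero. The copulas belong to $\CG$ if $\|\Lambda_n\|_{op}^2=O(n^\kappa)$. This covers unknown groups of size $O(n^\kappa)$ and weak factors. Like WZ, we exclude strong factors.
\end{example}

\begin{example}[Lognormal Errors]
For $\eps_i=e^{\lambda N_i}-e^{\lambda^2/2}$ with $\lambda>0$, formula \eqref{eq:parts} gives
\[
c_k=\lambda^{-1}e^{\lambda^2/2}(-\lambda)^{k-1}\sqrt{k/(k-1)!}\,.
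\]
Every order is strong. When $\lambda=1$, the first five orders carry about 18\%, 37\%, 28\%, 12\%, and 4\% of the Fisher information. The signs of the $c_k$ alternate, which is why Step 2 multiplies each score by $\hat c_k$.
\end{example}

\subsection{Inference by Sign Changes}

\begin{theorem}\label{thm:expansion}
Suppose Assumption \ref{ass:design} holds.
\begin{enumerate}[label=(\roman*)]
\item If the copulas belong to $\CG$, then $\sigma_{n,k}^2=\sum_{i,i'}a_ia_{i'}\Omega_{n,ii'}^k$ lies in $[\lambda_{\min}(\Omega_n),\lambda_{\max}(\Omega_n)]$, and for every $M$,
\[
(Y_{n,k}/\sigma_{n,k})_{k\le M}\convD\N(0,\mathbb I_M).
\]
In addition, $\CG\subset\CS\subset\CW$.
\item Suppose the copulas belong to $\CW$, and either $\mathcal H_0$ or Assumption \ref{ass:first} holds. Then, for some $\eta>0$,
\[
\max_{k\le k_n}\Big(|\hat S_k-Y_{n,k}-\mu_nc_k|+|\hat c_k-c_k|\Big)=O_p(n^{-\eta}).
\]
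\end{enumerate}
\end{theorem}

Let $\K_m$ consist of the first $m$ strong orders, or of all strong orders if there are fewer, and let $q=|\K_m|$.

\begin{theorem}\label{thm:test}
Suppose Assumption \ref{ass:design} holds and the copulas belong to $\CG$.
\begin{enumerate}[label=(\roman*)]
\item Under $\mathcal H_0$,
\[
\lim_{n\to\infty}\E\phi_{n,m}=\frac{\lfloor\alpha2^{q-1}\rfloor}{2^{q-1}}\in(\alpha-2^{1-q},\alpha].
\]
\item Suppose Assumption \ref{ass:first} holds, $\mu_n\to\mu\in\R$, and $\sigma_{n,k}\to\sigma_k<\infty$ for $k\in\K_m$. Then $\E\phi_{n,m}$ converges to the rejection probability of Steps 2 and 3 with $\hat c_k\hat S_k$ replaced by $c_k(\sigma_k\Z_k+\mu c_k)$, $k\in\K_m$.
\item Suppose Assumption \ref{ass:first} holds, $2^{1-q}\le\alpha$, and $\mu_n^2/\lambda_{\max}(\Omega_n)\to\infty$. Then $\E\phi_{n,m}\to1$.
\end{enumerate}
If $f$ is not normal and has unbounded support, then $q=m$, so that $2^{1-q}\le\alpha$.
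\end{theorem}

\begin{remark}
Part (i) places no condition on $X_i$, so the test is robust to weak identification. It holds along every sequence of correlation matrices. It is therefore uniform over the matrices that obey given eigenvalue bounds, and it extends to random correlation matrices within those bounds. It is pointwise in $f$.
\end{remark}

The same argument applies when there are several clusters.

\begin{corollary}\label{cor:clusters}
Suppose there is a fixed number $J$ of independent clusters whose sizes diverge. Each satisfies Assumption \ref{ass:design} with its own error density and has copulas in $\CG$. Carry out Step 1 in each cluster, and apply Steps 2 and 3 to the pooled terms $\hat c_{k,j}\hat S_{k,j}$. Write $q_j$ and $\mu_{n,j}$ for the values of $q$ and $\mu_n$ in cluster $j$.
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{thm:test}(i) holds with $q=\sum_jq_j$.
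\item Suppose each cluster satisfies Assumption \ref{ass:first} and has bounded $\lambda_{\max}(\Omega_{n,j})$. Suppose that $\mu_{n,j}$ diverges with a common sign for $j\in\mathcal J_s$ and is bounded for the other clusters. Then the rejection probability tends to one if $\sum_{j\in\mathcal J_s}q_j\ge1+\log_2(1/\alpha)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The corresponding condition in WZ is $|\mathcal J_s|\ge1+\log_2(1/\alpha)$. In Corollary \ref{cor:clusters}, a single strong cluster meets the condition if its errors are non-normal with unbounded support.
\end{remark}

\subsection{When One Cluster Is Enough}

Fix a design that satisfies Assumption \ref{ass:design}(i), and let $\mathcal C$ be one of the three classes. A sequence of tests is \emph{valid over $\mathcal C$} if $\limsup_n\E\phi_n\le\alpha$ under $\mathcal H_0$, for all copulas in $\mathcal C$, all densities that satisfy Assumption \ref{ass:design}(ii), and all $X_i$. It is \emph{root-$n$ consistent at $f$} if $\E\phi_n\to1$ along every sequence with density $f$ and copulas in $\mathcal C$ that satisfies Assumption \ref{ass:first} and
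\[
Y_{n,k}=O_p(1)\text{ for each }k,\qquad\liminf_n|\pi_n|>0,\qquad\sqrt n\,|\beta_n-\beta_0|\to\infty .
\]
In $\CG$, the first condition holds whenever $\lambda_{\max}(\Omega_n)$ is bounded.

For lower bounds we use a benchmark with independent errors and a perfect first stage. Let $P_{n,\mu}$ be the law of the data when the $\eps_i$ are i.i.d.\ with density $f$, $X_i=\sqrt n\,a_i$, and $\beta_n=\beta_0+\mu/\sqrt n$. Let $\E_{n,\mu}$ be the corresponding expectation.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:design} holds.
\begin{enumerate}[label=(\roman*)]
\item A test that is valid over $\CG$ and root-$n$ consistent at $f$ exists if and only if $f$ is not normal. The test $\phi_n^G$ has both properties for every such $f$.
\item A test that is valid over $\CS$ and root-$n$ consistent at $f$ exists if and only if $f$ is not symmetric. The test $\phi_n^S$ has both properties for every such $f$.
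\item No test is both valid over $\CW$ and root-$n$ consistent at $f$.
\end{enumerate}
In each case of nonexistence, every valid test satisfies
\begin{equation}\label{eq:nopower}
\limsup_{n\to\infty}\int\E_{n,\mu}\phi_n\;d\N(0,\varsigma^2)(\mu)\le\alpha\qquad\text{for every }\varsigma>0,
\end{equation}
even if it uses the true $f$ and $\gamma$.
\end{theorem}

\begin{remark}
A change in $\beta$ moves the vector of scores in the direction $c=(c_1,c_2,\dots)$. The change can be detected unless dependence can generate arbitrarily large noise in that direction alone. Gaussian copulas generate independent noise in each order, so they can do this only if $c$ has one nonzero coordinate. Radial symmetry makes the odd orders asymptotically independent of the even ones, so it rules this out when $c$ has both an odd and an even part.
\end{remark}

\begin{remark}
The restrictions on the copula are substantive. For example, skewed independent errors plus a small shock proportional to the instrument imitate a change in $\beta$, and our tests are not valid under such dependence. Part (iii) shows that every root-$n$ consistent test has a weakness of this kind. Our results are also asymptotic and local, and they concern a slope and not an intercept. High-order Hermite polynomials of normal variables have heavy tails, so large samples may be needed when many orders are used. We do not study finite-sample performance.
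\end{remark}

\subsection{Optimality}

In this subsection $W_i$ contains only the constant. A \emph{rank test} is a function of the design and of the ranks of $y_i-X_i\beta_0$, with values in $[0,1]$. It may be tailored to $f$ and may use the labels $i$ in any way. Ranks are the natural statistics here, because increasing transformations of the errors leave the copula unchanged. A rank test is \emph{similar over $\CG$} if $\E\phi_n\to\alpha$ under $\mathcal H_0$ for all copulas in $\CG$. Let
\[
\mathcal P_m(\mu)=\lim_{n\to\infty}\E_{n,\mu}\phi_{n,m},
\]
which is given by Theorem \ref{thm:test}(ii) with all $\sigma_k=1$.

\begin{theorem}\label{thm:optimal}
Suppose Assumption \ref{ass:design} holds, and let $\phi_n$ be rank tests that are valid over $\CG$.
\begin{enumerate}[label=(\roman*)]
\item Every subsequence has a further subsequence and a measurable $\psi:\R^\infty\to[0,1]$ such that $\E_{n,\mu}\phi_n\to\E\psi(\Z+\mu c)$ for all $\mu$, and
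\begin{equation}\label{eq:limitlevel}
\E\psi(\sigma_1\Z_1,\dots,\sigma_M\Z_M,\Z_{M+1},\Z_{M+2},\dots)\le\alpha
\end{equation}
for all $M$ and all $\sigma_1,\dots,\sigma_M\ge1$. If $\phi_n$ is similar over $\CG$, then \eqref{eq:limitlevel} holds with equality.
\item If $\phi_n$ is similar over $\CG$, then for all $\mu$ and $m$,
\[
\limsup_{n\to\infty}\frac{\E_{n,\mu}\phi_n+\E_{n,-\mu}\phi_n}2\le\mathcal P_m(\mu)+\big(2^{1-q}e^{\mu^2I}\big)^{1/2}+|\mu|\Big(\sum_{k\notin\K_m}c_k^2\Big)^{1/2}.
\]
If infinitely many orders are strong, then the last two terms vanish as $m\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:expansion} shows that one cluster supplies a sequence of independent Gaussian scores with strengths $c_k$ and unknown variances. Theorem \ref{thm:optimal}(i) shows that, in the benchmark, a valid rank test cannot extract more from the data than that sequence contains.
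\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:expansion}}\label{app:expansion}

\textbf{Part (i).} Let $\Omega^{(k)}$ be the entrywise $k$-th power of $\Omega_n$. Apply the Schur product theorem to the entrywise products of the correlation matrix $\Omega^{(k-1)}$ with $\Omega_n-\lambda_{\min}(\Omega_n)\mathbb I_n$ and with $\lambda_{\max}(\Omega_n)\mathbb I_n-\Omega_n$. It shows that the eigenvalues of $\Omega^{(k)}$, $k\geq1$, lie between the extreme eigenvalues of $\Omega_n$. This gives the bounds on $\sigma_{n,k}^2=a^\top\Omega^{(k)}a$.

Choose unit vectors $u_i$ with $u_i^\top u_{i'}=\Omega_{n,ii'}$. Then $\sqrt{k!}\,Y_{n,k}$ is the $k$-fold Wiener--It\^o integral of $\theta_k=\sum_ia_iu_i^{\otimes k}$. We use the following result of \citet[Theorem 1]{NP05} and \citet[Theorem 1]{PT05}. Multiple integrals of orders $1,\dots,M$ with unit variances converge jointly to $\N(0,\mathbb I_M)$ if, for each order $k$ and each $1\le r<k$, the norm of the $r$-th contraction of the kernel with itself tends to zero.

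Let $A=\operatorname{diag}(a)$, $P=A\Omega^{(r)}A$, and $B=\Omega^{(k-r)}$. Both $P$ and $B$ are positive semidefinite, and $\operatorname{tr}(PB)=\sigma_{n,k}^2$. Therefore
\[
\|\theta_k\otimes_r\theta_k\|^2=\operatorname{tr}(PBPB)\le\|P\|_{op}\|B\|_{op}\operatorname{tr}(PB)\le Cn^{2\kappa-1}\sigma_{n,k}^2 .
\]
After division by $\sigma_{n,k}^4$, this tends to zero, which proves the normal limit.

By \citet[Theorem 1]{CDP15}, if $N\sim\N(0,\Omega_n)$ has unit variances and $\Omega_n\le K\mathbb I_n$, then $\E\prod_i\psi_i(N_i)\le\prod_i(\E\psi_i(N_i)^K)^{1/K}$ for all measurable $\psi_i\ge0$. Hence \eqref{eq:WD} holds. A centered Gaussian vector is symmetric, so $\CG\subset\CS$. The inclusion $\CS\subset\CW$ holds by definition.

\textbf{Part (ii).} Let $\Delta_n=\beta_n-\beta_0$. We have $\hat e_i=\eps_i+\Delta_nX_i-W_i^\top\hat v$, where
\[
\hat v=\Big(\sum_iW_iW_i^\top\Big)^{-1}\sum_iW_i(\eps_i+\Delta_nX_i).
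\]
Split $\eps_i$ at $|\eps_i|=\sqrt{n/K}$ and center both parts. The large parts contribute $O_p(\sqrt{nK})$ to $\sum_iW_i\eps_i$ by Markov's inequality, because $\E\eps_i^2<\infty$. The small parts contribute $O_p(\sqrt{nK})$ by Lemma \ref{lem:bernstein}. The term in $\Delta_n$ is zero under $\mathcal H_0$ and contributes $O_p(|\Delta_n|)$ to $\hat v$ under Assumption \ref{ass:first}. Hence $\hat v=O_p(n^{(\kappa-1)/2})=o_p(n^{-1/3})$.

Now apply Lemma \ref{lem:linear} with $d_i=\Delta_n\Pi_i$ and with $d_i=\Delta_n\Pi_i+a_i$, where terms in $\Delta_n$ are zero under $\mathcal H_0$. The values of $a^\top d$ are $\mu_n$ and $\mu_n+1$. The first application gives the expansion of $\hat S_k$, and the difference of the two gives that of $\hat c_k$. $\blacksquare$

\section{Proofs of Theorem \ref{thm:test} and Corollary \ref{cor:clusters}}\label{app:test}

By Theorem \ref{thm:expansion}(ii), with probability approaching one, $\hat\K$ contains only strong orders and contains any given finite set of them. In particular $\P(\hat\K_m=\K_m)\to1$, and we may replace $\hat\K_m$ by $\K_m$. Let $\xi_k=\hat c_k\hat S_k$. Expanding the squares shows that
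\begin{equation}\label{eq:signs}
T_n(g)\ge T_n(\iota)\iff\Big(\sum_{k:g_k=1}\xi_k\Big)\Big(\sum_{k:g_k=-1}\xi_k\Big)\le0 .
\end{equation}
The decision therefore depends only on the signs of the subset sums of the $\xi_k$.

\textbf{Part (i).} By Theorem \ref{thm:expansion}, $(\xi_k/(c_k\sigma_{n,k}))_{k\in\K_m}\convD(\Z_k)_{k\in\K_m}$. By the Skorokhod representation, we may take this convergence to be almost sure. For a nonempty $A\subset\K_m$, divide both $\sum_{k\in A}\xi_k$ and $\sum_{k\in A}c_k\sigma_{n,k}\Z_k$ by $(\sum_{k\in A}c_k^2\sigma_{n,k}^2)^{1/2}$. The two ratios differ by $o(1)$, and the second is exactly standard normal. Their signs thus agree with probability approaching one, however the $\sigma_{n,k}$ vary.

It remains to consider the test applied to the $c_k\sigma_{n,k}\Z_k$. These variables are independent, symmetric, and continuous. Almost surely, the only ties among the values of the statistic are between $g$ and $-g$. The fraction in Step 3 is then uniform on $\{j2^{1-q}:j\in[2^{q-1}]\}$, which gives the stated limit.

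\textbf{Part (ii).} Here $(\xi_k)\convD(c_k(\sigma_k\Z_k+\mu c_k))$. Every nonempty subset sum of the limit is nonzero almost surely. The claim follows from \eqref{eq:signs} and the continuous mapping theorem.

\textbf{Part (iii).} Here $\xi_k/\mu_n\to c_k^2>0$ in probability. By \eqref{eq:signs}, with probability approaching one only $g=\pm\iota$ are counted in Step 3. The fraction is then $2^{1-q}\le\alpha$. The last sentence of the theorem follows from Proposition \ref{prop:orders}(iii).

\textbf{Corollary \ref{cor:clusters}.} Because the clusters are independent, the pooled normalized terms converge jointly to independent standard normal variables. The proof of part (i) then applies unchanged. For power, the terms from $\mathcal J_s$ diverge with a common sign, and the other terms are $O_p(1)$. If $g$ is not constant on the former, then both sums in \eqref{eq:signs} have that sign with probability approaching one. The fraction in Step 3 is then at most $2^{1-\sum_{j\in\mathcal J_s}q_j}\le\alpha$. $\blacksquare$

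\section{Proof of Theorem \ref{thm:main}}

\textbf{Step 1: Existence.} Let $k$ be the smallest strong order above one for $\phi_n^G$, and the smallest even strong order for $\phi_n^S$. If there is no such order, then the test accepts with probability approaching one, by the first paragraph of Appendix \ref{app:test}. Otherwise $\P(\hat k=k)\to1$.

In $\CG$, the pair $(Y_{n,1}/\sigma_{n,1},Y_{n,k}/\sigma_{n,k})$ has independent normal limits by Theorem \ref{thm:expansion}(i). In $\CS$ with $k$ even, replacing $N$ by $-N$ changes the sign of $Y_{n,1}$ and leaves $Y_{n,k}$ unchanged. The two coordinates of the normal limit are therefore uncorrelated, and hence independent.

In both cases, under $\mathcal H_0$, the ratio in \eqref{eq:two} is a nonrandom $\lambda_n\neq0$ times a variable that converges in distribution to a standard Cauchy variable. By P\'olya's theorem, the rejection probability is
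\[
\frac1\pi\arctan\frac{r_\alpha-1/r_\alpha}{|\lambda_n|+1/|\lambda_n|}+o(1)\le\frac{\arctan r_\alpha-\arctan(1/r_\alpha)}\pi+o(1)=\alpha+o(1).
\]
Thus $\phi_n^G$ is valid over $\CG$ and $\phi_n^S$ is valid over $\CS$.

By Proposition \ref{prop:orders}, the order $k$ exists if $f$ is not normal in case (i), and if $f$ is not symmetric in case (ii). Along the alternatives in the definition of consistency, $|\mu_n|\to\infty$. By Theorem \ref{thm:expansion}(ii), both $\hat S_1/(\hat c_1\mu_n)$ and $\hat S_k/(\hat c_k\mu_n)$ tend to one in probability. So does the ratio in \eqref{eq:two}, and the test rejects with probability approaching one.

\textbf{Step 2: Normal $f$ in $\CG$.} After rescaling, $f=f_N$. Take $X_i=\sqrt n\,a_i$, $\beta_n=\beta_0$, and, for large $n$,
\[
\Omega_n=\operatorname{diag}(1-\varsigma^2a_i^2)+\varsigma^2aa^\top .
\]
The eigenvalues of $\Omega_n$ are bounded and bounded away from zero. The errors can be generated by drawing $\zeta\sim\N(0,\varsigma^2)$ and then independent $\eps_i\sim\N(\zeta a_i,1-\varsigma^2a_i^2)$. Given $\zeta=\mu$, the Kullback--Leibler divergence of the data from $P_{n,\mu}$ is $O(\sum_ia_i^4)=o(1)$. The null rejection probability thus differs from the integral in \eqref{eq:nopower} by $o(1)$, and validity gives \eqref{eq:nopower}.

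\textbf{Step 3: Any $f$ in $\CW$, and symmetric $f$ in $\CS$.} Again take $X_i=\sqrt n\,a_i$ and $\beta_n=\beta_0$. Let $s_n$ be the function $s$ in \eqref{eq:ck}, clipped to $[-n^{1/8},n^{1/8}]$ and then centered. Then $s_n\to s$ in $L^2(f_N)$ and $\|s_n\|^2\le I$. Let $\zeta_n$ be $\zeta\sim\N(0,\varsigma^2)$ clipped to the same interval. Given $\zeta$, draw the $N_i$ independently with densities
\[
(1+\zeta_na_is_n)f_N ,
\]
which are nonnegative for large $n$. Since $\E\zeta_n=0$, each $N_i$ is exactly standard normal. Set $\eps_i=Q(F_N(N_i))$.

We first verify \eqref{eq:WD}. Let $K\ge2$ and $K'=K/(K-1)$. For $x\ge-1$ we have $(1+x)^{K'}\le(1+x)(1+x/(K-1))$. Hence the norm of $1+\zeta_na_is_n$ in $L^{K'}(f_N)$ is at most $\exp(\zeta^2a_i^2I/K)$. Applying H\"older's inequality to each factor given $\zeta$ yields
\[
\E\prod_i\psi_i(N_i)\le\E e^{\zeta^2I/K}\prod_i\big(\E\psi_i(N_i)^K\big)^{1/K}.
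\]
The first factor is at most $2$ once $K\ge3\varsigma^2I$. So \eqref{eq:WD} holds, even with a constant $K$.

Given $\zeta=\mu$, Lemma \ref{lem:lan} shows that this law and $P_{n,\mu}$ both have direction $(0,\mu c)$. Their total variation distance therefore tends to zero. By Le Cam's third lemma, $(Y_{n,k})_{k\le M}\convD(\Z_k+\mu c_k)_{k\le M}$ under either law. Integrating over $\zeta$ gives the limit $(\Z_k+\zeta c_k)_{k\le M}$, which is a centered nondegenerate normal vector. The copulas thus belong to $\CW$. If $f$ is symmetric, then $s$ and $s_n$ are odd, so $N$ and $-N$ have the same law and the copulas belong to $\CS$. Validity and dominated convergence now give \eqref{eq:nopower}.

\textbf{Step 4: Failure of consistency.} By a diagonal argument, \eqref{eq:nopower} also holds with $\varsigma$ replaced by some $\varsigma_n\to\infty$ with $\varsigma_n\le\log n$. The set $\{\mu:\varsigma_n^{1/2}\le|\mu|\le\varsigma_n^2\}$ has probability approaching one under $\N(0,\varsigma_n^2)$. It therefore contains points $\mu_n$ with $\limsup_n\E_{n,\mu_n}\phi_n\le\alpha$. The laws $P_{n,\mu_n}$ satisfy all the conditions in the definition of root-$n$ consistency, with $V_i=0$ and $\pi_n=1$. Hence $\phi_n$ is not root-$n$ consistent at $f$. $\blacksquare$

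\section{Proof of Theorem \ref{thm:optimal}}

\textbf{Step 1: The limiting test.} Let $Y'_{n,k}=n^{-1/2}\sum_ih_k(N_i)$. Under $P_{n,0}$, the triple $(\phi_n,(Y_{n,k})_k,(Y'_{n,k})_k)$ is tight in $[0,1]\times\R^\infty\times\R^\infty$. Pass to a subsequence along which it converges in distribution to $(\phi,\Z,\Z')$, where each of $\Z$ and $\Z'$ is i.i.d.\ standard normal. By Theorem \ref{thm:expansion}(ii), $Y_{n,k}$ is a function of the ranks up to $o_p(1)$. The variable $Y'_{n,k}$ is a function of the order statistics, which are independent of the ranks. Hence $(\phi,\Z)$ is independent of $\Z'$. Define
\[
\psi(\Z)=\E(\phi\mid\Z),\qquad\Psi(w)=\E\psi(\Z+w)\quad\text{for }w\in\ell^2 .
\]
The total variation distance between the laws of $\Z+w$ and $\Z+w'$ is at most $\|w-w'\|$. Thus $\Psi$ is $1$-Lipschitz.

Let $Q_n$ have direction $(u,w)$ in the sense of Lemma \ref{lem:lan}. The sum in \eqref{eq:lan} equals $\sum_k(u_kY'_{n,k}+w_kY_{n,k})$, and this series converges in $L^2(P_{n,0})$ uniformly in $n$. The likelihood ratio therefore converges jointly with $\phi_n$. Uniform integrability, independence, and the Cameron--Martin formula give
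\begin{equation}\label{eq:limitpower}
\E_{Q_n}\phi_n\to\E\big[\phi\,e^{\langle w,\Z\rangle-\|w\|^2/2}\big]\;\E\big[e^{\langle u,\Z'\rangle-\|u\|^2/2}\big]=\Psi(w).
\end{equation}
In particular, $\E_{n,\mu}\phi_n\to\Psi(\mu c)$.

\textbf{Step 2: A mixture of Gaussian copulas.} Fix $\sigma_1,\dots,\sigma_M\geq1$. Let $t_k=(\sigma_k^2-1)^{1/2}$ for $k\le M$ and $t_k=0$ for $k>M$. Let $L_l$ be the Legendre polynomial of degree $l$, and put $\nu_{kl}=\frac12\int_{-1}^1\omega^kL_l(\omega)\,d\omega$. Then $|L_l|\le1$ on $[-1,1]$, $|\nu_{kl}|\le1$, $\nu_{kl}=0$ for $k<l$, and $\nu_{ll}>0$. For a small $\epsilon\in(0,1/2)$, define
\[
\lambda_l=t_l\,\epsilon^{M+1-l}/\nu_{ll}\quad(l\in[M]),\qquad B=\lceil n\epsilon^{2M+2}/M\rceil .
\]

Create $B$ hidden groups. Group $b$ has a factor $\xi_b\sim\N(0,1)$ and a type $l_b$ that is uniform on $[M]$, all independent. Each unit $i$ independently joins a uniformly chosen group $b(i)$. It then draws a loading $\omega_i\in[-1,1]$ from the density
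\[
\tfrac12\big\{1+\sqrt n\,a_i\lambda_lL_l(\omega)\big\},\qquad l=l_{b(i)} .
\]
This is a probability density for all $n$ once $\epsilon$ is small, because $\sqrt n|a_i|\le C$. With independent standard normal $\eta_i$, set
\[
N_i=\epsilon\omega_i\xi_{b(i)}+(1-\epsilon^2\omega_i^2)^{1/2}\eta_i .
\]

Given the types, memberships, and loadings, $N$ is Gaussian with unit variances. Its eigenvalues lie between $1-\epsilon^2$ and the size of the largest group. The group sizes are binomial with bounded mean, so the largest is at most $n^{1/4}$ with probability approaching one. Validity along every sequence in $\CG$ implies validity uniformly over correlation matrices with eigenvalues in $[1/2,n^{1/4}]$. Under the mixture we therefore have $\limsup_n\E\phi_n\le\alpha$. In the same way, $\E\phi_n\to\alpha$ if $\phi_n$ is similar.

\textbf{Step 3: The limit under the mixture.} Now condition on $(\xi_b,l_b)_{b\in[B]}$ instead. The $N_i$ are then independent. By Mehler's formula, the density of $\N(r\xi,1-r^2)$ relative to $f_N$ is $\sum_{k\ge0}r^kh_k(\xi)h_k$ for $|r|<1$. Averaging over $b(i)$ and $\omega_i$ shows that $N_i$ has density $(1+n^{-1/2}u_n+a_iw_n)f_N$, where for $k\ge1$
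\[
u_{n,k}=\frac{\sqrt n}B\sum_b\epsilon^k\nu_{k0}\,h_k(\xi_b),\qquad
w_{n,k}=\frac{\sqrt n}B\sum_b\epsilon^k\lambda_{l_b}\nu_{kl_b}\,h_k(\xi_b).
\]
The summands are i.i.d., centered, and square integrable in $\ell^2\times\ell^2$. By the central limit theorem in Hilbert space, $(u_n,w_n)\convD(u,w)$, a centered Gaussian element. Since the $h_k(\xi_b)$ are orthonormal and independent of $l_b$, the coordinates of $w$ are independent. Since $n/B\to M\epsilon^{-2M-2}$, their variances are
\[
v_k=\sum_{l\le\min(k,M)}t_l^2\,\epsilon^{2(k-l)}\,\nu_{kl}^2/\nu_{ll}^2 .
\]
By the Skorokhod representation, Lemma \ref{lem:lan}(ii), \eqref{eq:limitpower}, and bounded convergence, the rejection probability under the mixture tends to $\E\Psi(w)$. Step 2 gives $\E\Psi(w)\le\alpha$, with equality for a similar test.

We have $v_k\ge t_k^2$ and $\sum_k(v_k-t_k^2)=O(\epsilon^2)$. Thus $w$ has the law of $\zeta+\zeta'$, where $\zeta$ has independent $\N(0,t_k^2)$ coordinates and $\E\|\zeta'\|^2=O(\epsilon^2)$. Since $\Psi$ is Lipschitz and does not depend on $\epsilon$, letting $\epsilon\to0$ gives $\E\Psi(\zeta)\le\alpha$, again with equality for a similar test. This is \eqref{eq:limitlevel}, and part (i) is proved.

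\textbf{Step 4: Part (ii).} The argument follows \citet{LS49}. Apply part (i) to a subsequence that attains the limit superior. Let $M=\max\K_m$ and
\[
\psi_M(z_1,\dots,z_M)=\E\psi(z_1,\dots,z_M,\Z_{M+1},\dots).
\]
The laws of $(\sigma_k\Z_k)_{k\le M}$ with $\sigma_k\geq1$ form an exponential family with sufficient statistic $(z_k^2)_{k\le M}$. Its natural parameter set has nonempty interior, so the statistic is complete. Equality in \eqref{eq:limitlevel} then implies that the average of $\psi_M$ over all sign changes of $z$ equals $\alpha$ for almost every $z$.

Consider the equal mixture of the laws of $(\Z_k\pm\mu c_k)_{k\le M}$. Its likelihood ratio to the law of $(\Z_k)_{k\le M}$ is proportional to $\cosh(\mu\sum_{k\in\K_m}c_kz_k)$. Apply the Neyman--Pearson lemma given $(|z_k|)_{k\le M}$. It shows that the power of $\psi_M$ against the mixture is at most that of the sign-change test based on $|\sum_{k\in\K_m}c_kz_k|$, randomized to have level exactly $\alpha$.

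This randomized test exceeds the nonrandomized one by a function with values in $[0,1]$ and null expectation at most $2^{1-q}$. The likelihood ratio has second moment at most $e^{\mu^2I}$. By the Cauchy--Schwarz inequality, the power of the randomized test is at most $\mathcal P_m(\mu)+(2^{1-q}e^{\mu^2I})^{1/2}$, where we use that $\mathcal P_m$ is even. Finally, since $\Psi$ is $1$-Lipschitz, the power of $\psi$ differs from that of $\psi_M$ by at most $|\mu|(\sum_{k>M}c_k^2)^{1/2}$. This proves the bound. Its last two terms vanish as claimed because $q=m$ and $\sum_kc_k^2<\infty$. $\blacksquare$

\section{Proof of Proposition \ref{prop:orders}}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fisher}
|f(x)-f(x')|\le\sqrt{I\,|F(x)-F(x')|},\qquad\text{and hence}\qquad f(Q(\tau))\le\sqrt{I\min(\tau,1-\tau)} .
\end{equation}
The function $s$ has mean zero and squared norm $I$ in $L^2(f_N)$, so $\sum_kc_k^2=I$. Let $T=Q\circ F_N$. Then $T'=f_N/(f\circ T)$ and $f(T(t))=-\int_{-\infty}^ts f_N$. Integration by parts gives
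\begin{equation}\label{eq:parts}
c_k=\int f(T(t))h_k'(t)\,dt=\int_0^1f(Q(\tau))\,d\varphi_k(\tau),
\end{equation}
where the boundary terms vanish by \eqref{eq:fisher}. Since $h_1'=1$, we have $c_1>0$.

Suppose that only finitely many orders are strong. Then $f\circ T=pf_N$ for the polynomial $p=\sum_kc_kh_{k-1}/\sqrt k$. Thus $p>0$ on $\R$ and $T'=1/p$. If only the first order is strong, then $p$ is constant, $T$ is affine, and $f$ is normal. Otherwise $p$ has degree at least two, so $T$ is bounded and $f$ has bounded support. Conversely, $s$ is linear when $f$ is normal. This proves (i) and (iii).

For (ii), all the even coefficients vanish if and only if $s$ is odd. This holds if and only if $f\circ T$ is even, that is, $T'$ is even. Finally, $T'$ is even if and only if $T-T(0)$ is odd, which is symmetry of $f$. $\blacksquare$

\section{Technical Lemmas}

\subsection{A Concentration Inequality}

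\begin{lemma}\label{lem:bernstein}
Suppose \eqref{eq:WD} holds. Let $\xi_i$ be a function of $D_i$ with $\E\xi_i=0$ and $|\xi_i|\le B$, and suppose $\sum_i\E\xi_i^2\le v$. Then for all $x>0$,
\[
\P\Big(\Big|\sum_i\xi_i\Big|>2\sqrt{Kvx}+2KBx\Big)\le4e^{-x}.
\]
\end{lemma}

\begin{proof}
For $|\lambda|\le1/(KB)$, condition \eqref{eq:WD} and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give
\[
\E e^{\lambda\sum_i\xi_i}\le2\prod_i\big(\E e^{K\lambda\xi_i}\big)^{1/K}\le2e^{K\lambda^2v}.
\]
Take $\lambda=\min\{\sqrt{x/(Kv)},1/(KB)\}$. Markov's inequality gives $\P(\pm\sum_i\xi_i>2x/\lambda)\le2e^{-x}$ for each sign.
\end{proof}

\subsection{Linear Expansion of the Rank Scores}

\begin{lemma}\label{lem:linear}
Suppose the conditions of Theorem \ref{thm:expansion}(ii) hold. Let $\tilde\eps_i=\eps_i+\Delta_nV_i$, with $\tilde\eps_i=\eps_i$ under $\mathcal H_0$. Let $d\in\R^n$ be nonrandom with $\max_i|d_i|=O(n^{(\kappa-1)/2})$, let $\hat v=o_p(n^{-1/3})$, and let $e_i=\tilde\eps_i+d_i-W_i^\top\hat v$. Then, for some $\eta>0$,
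\[
\max_{k\le k_n}\big|S_k(e)-Y_{n,k}-(a^\top d)\,c_k\big|=O_p(n^{-\eta}).
\]
\end{lemma}

\begin{proof}
Let $\delta=n^{-1/3}$ and $\rho_n=n^{\kappa/2-1/6}\sqrt{\log n}$. The $\tilde\eps_i$ have a common density $\tilde f$ with Lipschitz constant $C$, and $\sup_x|\tilde f(x)-f(x)|\le C\delta$. A density with Lipschitz constant $C$ is bounded by $\sqrt C$. For $x\in\R$ and $\|v\|\le\delta$, define the event
\[
A_i(x,v)=\{\tilde\eps_i+d_i-W_i^\top v\le x\}.
\]
Conditioning on $V_i$ shows that the symmetric difference of $A_i(x,v)$ and $\{\eps_i\le x\}$ has probability at most $C\delta$. Hence
\begin{equation}\label{eq:symdiff}
p(x,v,\tau):=\max_i\P\big(A_i(x,v)\,\triangle\,\{U_i\le\tau\}\big)\le C\delta+|F(x)-\tau| .
\end{equation}

\textbf{Step 1: A uniform bound.} For $b\in\{a,n^{-1/2}\iota\}$, let
\[
M_b(x,v)=\sum_ib_i\big[1_{A_i(x,v)}-\P(A_i(x,v))\big],\qquad M_b^0(\tau)=\sum_ib_i\big[1\{U_i\le\tau\}-\tau\big].
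\]
We claim that, with probability approaching one, for all $x$, all $\|v\|\le\delta$, and all $\tau\in[0,1]$,
\begin{equation}\label{eq:uniform}
|M_b(x,v)-M_b^0(\tau)|\le C\sqrt{K\,p(x,v,\tau)\log n}+CKn^{-1/2}\log n .
\end{equation}

Take a $1/n$-net of the ball $\|v\|\le\delta$. For each net point $v_0$, form a grid of values of $x$ that consists of $\pm\infty$ and, for each $i\in[n]$ and $j\in[n-1]$, a point with $\P(A_i(x,v_0))=j/n$. For $\tau$, use the multiples of $1/n$. The total number of grid points is polynomial in $n$.

Because $W_i$ and $\tilde f$ are bounded, each $(x,v)$ has grid points $v_0$ and $x^-\le x^+$ such that, for all $i$,
\[
A_i(x^-,v_0)\subset A_i(x,v)\subset A_i(x^+,v_0),\qquad\P\big(A_i(x^+,v_0)\setminus A_i(x^-,v_0)\big)\le C/n .
\]
The events $\{U_i\le\tau\}$ have brackets of probability at most $1/n$. Apply Lemma \ref{lem:bernstein} at a large multiple of $\log n$, and take a union bound. With probability approaching one, \eqref{eq:uniform} holds at all grid points, and every bracket contains at most $CK\log n$ observations. Moving from a grid point to $(x,v,\tau)$ then changes the left side of \eqref{eq:uniform} by at most $CKn^{-1/2}\log n$, and it changes $p$ by at most $C/n$. This proves the claim.

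From now on we work on the event that \eqref{eq:uniform} holds and $\|\hat v\|\le\delta$. Taking $\tau=0$ in \eqref{eq:uniform} gives
\begin{equation}\label{eq:crude}
\sup_{x,v}|M_b(x,v)|\le C\sqrt{K\log n}=o(\sqrt n\,\delta).
\end{equation}
By \eqref{eq:symdiff}, the right side of \eqref{eq:uniform} is $O(\rho_n)$ whenever $|F(x)-\tau|=O(\delta)$. Taking $b=n^{-1/2}\iota$ and $\tau=F(x)$, and comparing $x$ with points just below it, we see that every jump of $M_b(\cdot,\hat v)$ is $O(\rho_n)$. So at most $C\sqrt n\,\rho_n$ of the $e_i$ share any one value.

\textbf{Step 2: The score process.} Let $\mathcal T_n=[1/(n+1),n/(n+1)]$. For $\tau\in\mathcal T_n$, let $\hat x_\tau$ be the $\lfloor(n+1)\tau\rfloor$-th smallest $e_i$. All bounds in this step are uniform over $\mathcal T_n$.

By the bound on ties, $n^{-1}\sum_i1\{e_i\le\hat x_\tau\}=\tau+O(\delta)$. We also have $\P(A_i(x,v))=F(x)+O(\delta)$. Together with \eqref{eq:crude}, these give $|F(\hat x_\tau)-\tau|=O(\delta)$. Consequently, by \eqref{eq:uniform} and \eqref{eq:fisher},
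\[
M_a(\hat x_\tau,\hat v)=M_a^0(\tau)+O(\rho_n),\qquad\tilde f(\hat x_\tau)=f(Q(\tau))+O(\delta^{1/2}).
\]
Since $\sum_ia_i=0$ and $\sum_ia_iW_i=0$, a Taylor expansion gives
\[
\sum_ia_i\P(A_i(x,v))=-(a^\top d)\tilde f(x)+O(\sqrt n\,\delta^2).
\]
Here $|a^\top d|=O(n^{\kappa/2})$, and both $\sqrt n\,\delta^2$ and $n^{\kappa/2}\delta^{1/2}$ are $O(\rho_n)$. Combining these facts and using the bound on ties once more, we obtain
\begin{equation}\label{eq:process}
\sum_ia_i1\Big\{\frac{R_i(e)}{n+1}\le\tau\Big\}=\sum_ia_i1\{U_i\le\tau\}-(a^\top d)f(Q(\tau))+O(\rho_n).
\end{equation}

\textbf{Step 3: Integration.} Let $t_n=F_N^{-1}(n/(n+1))\sim\sqrt{2\log n}$, and let $\bar N_i$ be $N_i$ clipped to $[-t_n,t_n]$. Integrate \eqref{eq:process} against $-d\varphi_k$ over $\mathcal T_n$. This gives
\[
S_k(e)=\sum_ia_ih_k(\bar N_i)+(a^\top d)\int_{\mathcal T_n}f(Q(\tau))\,d\varphi_k(\tau)+O(\rho_n)\int_{-t_n}^{t_n}|h_k'(t)|\,dt .
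\]
Taylor's formula at zero, with $h_k'=\sqrt k\,h_{k-1}$ and $|h_l(0)|\le1$ for all $l$, shows that $|h_k'(t)|\le\sqrt k\,e^{\sqrt k|t|}$. Since $\sqrt{k_n}=o(t_n)$, the following bounds hold uniformly over $k\le k_n$.

First, $\int_{-t_n}^{t_n}|h_k'|\le n^{o(1)}$. Second,
\[
\E\Big|\sum_ia_i\big(h_k(N_i)-h_k(\bar N_i)\big)\Big|\le2\sqrt{nk}\int_{t_n}^\infty e^{\sqrt kt-t^2/2}\,dt\le n^{-1/2+o(1)},
\]
and the same bound holds for the sum over $k\le k_n$. Third, by \eqref{eq:fisher} and \eqref{eq:parts},
\[
\Big|c_k-\int_{\mathcal T_n}f(Q(\tau))\,d\varphi_k(\tau)\Big|\le2\sqrt{Ik}\int_{t_n}^\infty e^{\sqrt kt-t^2/4}\,dt\le n^{-1/2+o(1)} .
\]
The lemma follows with any $\eta\in(0,1/6-\kappa/2)$.
\end{proof}

\subsection{Likelihood Ratio Expansions}

Let $u$ and $w$ be mean-zero functions in $L^2(f_N)$. We say that a sequence of laws $Q_n$ has \emph{direction} $(u,w)$ if, under $P_{n,0}$,
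\begin{equation}\label{eq:lan}
\log\frac{dQ_n}{dP_{n,0}}=\sum_i\big\{n^{-1/2}u(N_i)+a_iw(N_i)\big\}-\frac{\|u\|^2+\|w\|^2}2+o_p(1).
\end{equation}

\begin{lemma}\label{lem:lan}
Suppose Assumption \ref{ass:design} holds.
\begin{enumerate}[label=(\roman*)]
\item The sequence $P_{n,\mu}$ has direction $(0,\mu c)$.
\item Suppose that, under $Q_n$, $\beta_n=\beta_0$ and the $N_i$ are independent with densities $(1+n^{-1/2}u_n+a_iw_n)f_N$. If $u_n$ and $w_n$ have mean zero and converge to $u$ and $w$ in $L^2(f_N)$, then $Q_n$ has direction $(u,w)$.
\item If $Q_n$ has a direction, then it is contiguous to $P_{n,0}$ and its likelihood ratios are uniformly integrable. The total variation distance between two sequences with the same direction tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the local asymptotic normality of the location regression model \citep[Section VI.2]{HS67}. For an absolutely continuous density with finite Fisher information, and constants with $\sum_ia_i=0$, $\sum_ia_i^2=1$, and $\max_i|a_i|\to0$, the log likelihood ratio of the shifts $\mu a_i$ is $-\mu\sum_ia_i(f'/f)(\eps_i)-\mu^2I/2+o_p(1)$.

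For (ii), let $x_i=n^{-1/2}u_n(N_i)+a_iw_n(N_i)$, and define $x_i^0$ in the same way from $(u,w)$. The differences $x_i-x_i^0$ are independent and centered, and $\sum_i\E(x_i-x_i^0)^2\to0$. Since $|a_i|\le Cn^{-1/2}$, we have $\max_i|x_i^0|=o_p(1)$. By the weighted law of large numbers and $\sum_ia_i=0$, $\sum_i(x_i^0)^2\to\|u\|^2+\|w\|^2$ in probability. A second-order expansion of $\sum_i\log(1+x_i)$ gives \eqref{eq:lan}.

For (iii), the Lindeberg theorem shows that the likelihood ratio converges in distribution to a lognormal variable with mean one. The likelihood ratios are nonnegative with means at most one. Hence their means tend to one, they are uniformly integrable, and the singular part of $Q_n$ has vanishing mass. This gives contiguity. If two sequences have the same direction, then the difference of their likelihood ratios tends to zero in probability, and therefore in $L^1(P_{n,0})$.
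\end{proof}

\end{document}
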